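# Computing Error Bounds from a Convergent Majorant Matrix in a Bounded Number of Steps

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that a system of $m$ real equations has been brought into the form $u=Tu$ and is being solved by the iteration

$$u_{n+1}=Tu_n\qquad(n=0,1,2,\dots).\tag{1.1}$$

Inequalities and absolute values for vectors $u=(u^i)$ and for matrices are understood elementwise. We write $o$ and $O$ for the null vector and null matrix, $e_j$ for the unit vectors, $e$ for $(1,\dots,1)$, and $\rho$ for the spectral radius.

Throughout, $B\ge O$ is a known $m\times m$-matrix such that

$$|Tu-Tv|\le B|u-v|\qquad\text{for all }u,v.\tag{1.2}$$

The principal case is a linear system, $Tu=Mu+s$ with $|M|\le B$, but linearity will not be needed. Put $\delta_{n+1}=|u_{n+1}-u_n|$. We call $v$ a *certificate for $u_p$* if

$$v\ge o\quad\text{and}\quad\delta_{p+1}\le v-Bv.\tag{1.3}$$

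Such a vector guarantees that (1.1) converges to a solution $u^*$ with

$$|u^*-u_{p+n}|\le B^nv\qquad(n=0,1,2,\dots).\tag{1.4}$$

Schröder [11] looks for a certificate by means of the procedure

$$w_0\ge o,\qquad w_{n+1}=Bw_n+\delta_{n+1}.\tag{1.5}$$

The vector $w_p$ is a certificate for $u_p$ as soon as $w_p\ge w_{p+1}$. His main theorem [11, Theorem 3] states, for linear systems, that such an index $p$ exists if $B$ is irreducible and noncyclic and $\rho(B)<1$. It gives no bound for $p$, and he reports a failure for a cyclic matrix. In fact $p$ is unbounded even among positive $2\times2$-matrices with $\rho(B)=\frac12$ (Example 1).

In Section 2 we replace (1.5) by a summation method. It also needs one multiplication by $B$ per step, and it does not use the value of $\rho(B)$. Let a tolerance $0<\gamma<1$ be prescribed, and assume only that

$$\rho(B)\le\lambda,\qquad 0<\lambda<1.\tag{1.6}$$

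The matrix $B$ may be reducible or cyclic. Then, in exact arithmetic, the method yields a certificate after fewer than

$$\frac{m+\sqrt{2mL}+2L}{1-\lambda},\qquad L=\log\Big(1+\frac m\gamma\Big),\tag{1.7}$$

steps, whatever the elements of $B$ and the starting vector may be. We also determine exactly the largest number of steps which can occur (Theorem 3). In every component, the resulting bounds (1.4) are at most $(1-\gamma)^{-1}$ times the best bounds that follow from $B$ and $\delta_1$ (Theorem 1).

A method which forms its certificates as non-negative combinations of the vectors $B^k\delta_j$ and $B^ke$ needs at least $(m-1)/(1-\lambda)$ steps for some linear system (Theorem 4). Within this class, which contains (1.5), the number (1.7) is therefore best possible up to a factor that tends to 1 as $m\to\infty$ with $\gamma$ fixed, uniformly in $\lambda$.

Section 4 treats the unchanged procedure (1.5). It succeeds for all data if and only if $\rho(B)<1$ and no irreducible diagonal block of $B$ is cyclic. Its index $p$ then has a bound which depends on $B$ only (Theorem 6). Section 5 contains examples.

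It is already known that a modified procedure can succeed under the sole condition $\rho(B)<1$. This is achieved by the $\varepsilon$-inflation of interval analysis; see Rump [10] for linear systems and Mayer [6] for nonlinear contractions. In the present setting, inflation corresponds to an iteration such as

$$v_0=o,\qquad v_{n+1}=(1+\varepsilon)(Bv_n+\delta_1)+\eta e\qquad(\varepsilon,\eta\ge0).\tag{1.8}$$

For monotone systems, similar certificates are sought by optimistic value iteration (Hartmanns and Kaminski [4], Winkler and Katoen [12]). The termination theorems in these papers assert that the number of steps is finite. We know of no earlier bound for these procedures which depends on $m$ and $\rho(B)$ alone. Elimination, Krylov methods and the fast solvers of [1] and [2] lie outside the class just described, and no comparison with them is claimed.

Our main tool is a sharp comparison of $B$ with a Jordan block (Theorem 2). It has a predecessor in continuous time. If $f$ is a phase-type density of order $m$, then $f(t)/t^{m-1}$ decreases (O'Cinneide [9], Yao [13]), and He, Horváth, Horváth and Telek [5] deduce from this a comparison with the Erlang distribution. The corresponding monotonicity fails for the powers of a cyclic matrix, so we work with partial sums and give an independent proof. Its first step, splitting a matrix power at every intermediate time and index, was used by Norris, Peres and Zhai [8, Lemma 2.1] to bound hitting probabilities.

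**2. Derivation of the Summation Method.** We first recall why (1.3) implies (1.4). For linear systems this is [11, Theorem 1]. By (1.2),

$$\delta_{n+1}\le B\delta_n\qquad(n=1,2,\dots).\tag{2.1}$$

If $v$ satisfies (1.3), then $\sum_{k<n}B^k\delta_{p+1}\le v-B^nv\le v$ for all $n$. Hence $\sum\delta_n$ converges, and the $u_n$ tend to a limit $u^*$. Since $T$ is continuous, $u^*=Tu^*$. Moreover

$$|u^*-u_{p+n}|\le\sum_{k\ge n}B^k\delta_{p+1}\le B^nv .$$

It follows that a certificate for $u_0$ exists if and only if the series

$$v^*=\sum_{k=0}^\infty B^k\delta_1\tag{2.2}$$

converges. In that case $v^*-Bv^*=\delta_1$, and $v^*$ is the smallest certificate for $u_0$. The bounds $B^nv^*$ cannot be lowered if only $B$ and $\delta_1$ are known, because $u^*-u_n=B^nv^*$ for $Tu=Bu+\delta_1$ and $u_0=o$.

The partial sums of (2.2) approach $v^*$ from below, so a correction has to be added to them. Let

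$$x_n=B^n\delta_1,\qquad y_n=\sum_{k=0}^{n-1}x_k,\qquad t_n=\sum_{k=0}^{n-1}(k+1)x_k .$$

Then

$$(I-B)y_n=\delta_1-x_n,\qquad (I-B)t_n=y_n-nx_n.\tag{2.3}$$

Thus a multiple of $t_n$ makes up for the missing term $x_n$ once $nx_n$ is at most a fixed fraction of $y_n$.

*The Summation Method.* Choose $0<\gamma<1$ and put $x_0=\delta_1$, $y_0=t_0=o$. Compute

$$y_{n+1}=y_n+x_n,\qquad t_{n+1}=t_n+(n+1)x_n,\qquad x_{n+1}=Bx_n ,$$

and stop at the first index $n=p\ge1$ for which

$$nx_n\le\gamma y_n.\tag{2.4}$$

Then put

$$z=\frac{\gamma}{(1-\gamma)p}\,t_p,\qquad v=y_p+z .$$

**Theorem 1.** *If the method stops at the index $p$, then $z$ is a certificate for $u_p$ and $v$ is a certificate for $u_0$. Moreover*

$$y_p\le v^*\le v\le(1-\gamma)^{-1}y_p,\tag{2.5}$$

*and consequently*

$$|u^*-u_n|\le B^nv\le(1-\gamma)^{-1}B^nv^*\qquad(n=0,1,2,\dots).$$

**Proof.** By (2.3) and (2.4), $(I-B)t_p\ge(\gamma^{-1}-1)p\,x_p$. Hence $(I-B)z\ge x_p$, and $x_p\ge\delta_{p+1}$ by (2.1). Adding the first equation of (2.3) gives $(I-B)v\ge\delta_1$. Both vectors are non-negative, so they are certificates. Therefore $v^*$ exists and $y_p\le v^*\le v$. Finally $t_p\le py_p$, so that $z\le\gamma(1-\gamma)^{-1}y_p$. ∎

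**3. Theoretical Investigation of the Summation Method.** To bound $p$, we have to compare each element of $B^n$ with the same element of the earlier powers.

**Lemma.** *Every $m\times m$-matrix $B\ge O$ satisfies*

$$(n+1)B^n\le\sum_{k=0}^n\operatorname{tr}(B^{n-k})\,B^k\qquad(n=0,1,2,\dots).\tag{3.1}$$

**Proof.** Fix $j$, let $E_j=e_je_j^{\mathsf T}$, and put

$$Z_n=\sum_{k=0}^nB^{n-k}E_jB^k,\qquad Y_n=\sum_{k=0}^n(B^{n-k})_{jj}\,B^k .$$

We show by induction that $Z_n\le Y_n$. For $n=0$ this reads $E_j\le I$.

Let $n\ge1$. The $j$-th rows of $Z_n$ and $Y_n$ agree, term by term. For the other rows we use

$$Z_n=BZ_{n-1}+E_jB^n,\qquad Y_n=BY_{n-1}+(B^n)_{jj}I .$$

In these rows $E_jB^n$ vanishes, and $BZ_{n-1}\le BY_{n-1}\le Y_n$. This completes the induction.

Since $\sum_jE_j=I$, summation over $j$ gives (3.1). ∎

Let $Q$ be the matrix with ones directly below the diagonal and zeros elsewhere. The element $(m,1)$ of the $k$-th power of the Jordan block $J=\lambda I+Q$ is

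$$c_k=\binom{k}{m-1}\lambda^{k-m+1},$$

which is zero for $k<m-1$. Put

$$\sigma_n=\sum_{k=0}^{n-1}c_k,\qquad S_n=\sum_{k=0}^{n-1}B^k .$$

Then $\sigma_n>0$ for $n\ge m$, and $\sigma_n\to(1-\lambda)^{-m}$.

**Theorem 2.** *Let $B\ge O$ satisfy* (1.6). *Then, for all $n\ge m$,*

$$B^n\le\frac{c_n}{\sigma_n}\,S_n\tag{3.2}$$

*and*

$$S_n\ge(1-\lambda)^m\sigma_n\,(I-B)^{-1}.\tag{3.3}$$

*For $B=J$, equality holds in the element $(m,1)$ of both inequalities.*

**Proof.** Put

$$A_k=\sum_{l=0}^k\lambda^{-l}B^l,\qquad a_k=\binom{k+1}{m}=\sum_{l=0}^k\binom l{m-1}.$$

Because $\operatorname{tr}(B^l)\le m\lambda^l$, the lemma yields

$$(k+1)\lambda^{-k}B^k\le mA_k.\tag{3.4}$$

Substituting $\lambda^{-k}B^k=A_k-A_{k-1}$, we obtain

$$(k+1-m)A_k\le(k+1)A_{k-1}\qquad(k\ge1).\tag{3.5}$$

The numbers $a_k$ satisfy (3.5) with equality. Hence the matrices $A_k/a_k$ $(k=m-1,m,\dots)$ form a non-increasing sequence.

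Fix $n\ge m$ and let $H=A_n/a_n$. Since $a_k=0$ for $k<m-1$, we have

$$A_k\ge a_kH\qquad(0\le k\le n).\tag{3.6}$$

From (3.4) with $k=n$ we get

$$B^n\le\lambda^n\frac{m}{n+1}\binom{n+1}mH=\lambda^{m-1}c_nH.\tag{3.7}$$

On the other hand, summation by parts gives

$$S_n=\lambda^{n-1}A_{n-1}+(1-\lambda)\sum_{k=0}^{n-2}\lambda^kA_k .$$

All coefficients here are positive. We may therefore insert (3.6) and reverse the summation by parts, with the result

$$S_n\ge\sum_{k=0}^{n-1}\lambda^k\binom k{m-1}H=\lambda^{m-1}\sigma_nH.\tag{3.8}$$

Inequalities (3.7) and (3.8) prove (3.2).

By (3.2), $S_{n+1}=S_n+B^n\le(\sigma_{n+1}/\sigma_n)S_n$. Thus $S_n/\sigma_n$ is non-increasing for $n\ge m$. Its limit is $(1-\lambda)^m(I-B)^{-1}$, which proves (3.3). The statement about $J$ follows from the definitions of $c_n$ and $\sigma_n$. ∎

We come to the main result.

**Theorem 3.** *Let $0<\lambda<1$ and $0<\gamma<1$, and let $N=N(m,\lambda,\gamma)$ be the smallest integer $n\ge m$ such that*

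$$n\binom n{m-1}\lambda^n\le\gamma\sum_{k=0}^{n-1}\binom k{m-1}\lambda^k.\tag{3.9}$$

(i) *For every $B\ge O$ with $\rho(B)\le\lambda$, every $T$ satisfying* (1.2) *and every $u_0$, the summation method stops at an index $p\le N$.*

(ii) *There is a linear system for which $M=B$ has all elements positive, $\rho(B)=\lambda$, and $p=N$.*

(iii) *The number $N$ exists and is smaller than* (1.7).

**Proof.** Condition (3.9) says that $nc_n\le\gamma\sigma_n$.

We begin with (iii). Let $X_n$ be the number of successes in the first $n$ of a sequence of independent trials with success probability $1-\lambda$. The $m$-th success occurs at trial $k+1$ with probability $(1-\lambda)^mc_k$. Hence, with $\omega=\Pr(X_{n+1}\le m)$,

$$(1-\lambda)^m\sigma_n=\Pr(X_n\ge m)\ge1-\omega,$$

$$(n+1)(1-\lambda)^mc_n=m\Pr(X_{n+1}=m)\le m\omega .$$

Therefore (3.9) holds if $\omega\le\gamma/(m+\gamma)=\exp(-L)$.

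Let $n+1$ be the smallest integer not less than (1.7). Then $n\ge m$, and $n$ is smaller than (1.7). The mean of $X_{n+1}$ is $m+d$ with $d\ge\sqrt{2mL}+2L$. Thus $d(d-2L)\ge2mL$, that is, $d^2\ge2L(m+d)$.

For a binomial variable $X$ with mean $\nu$ and for $0<d<\nu$, Chernoff's inequality [7, Theorem 4.5] states that $\Pr(X\le\nu-d)\le\exp(-d^2/(2\nu))$. This gives $\omega\le\exp(-L)$ and proves (iii).

Applying (3.2) to $\delta_1$ yields $Nx_N\le(Nc_N/\sigma_N)y_N\le\gamma y_N$. This proves (i).

For (ii), take $s=e_1$ and $u_0=o$, so that $\delta_1=e_1$. First let $M=B=J$. For $1\le n<m$, the component $n+1$ of $x_n$ is 1 and that of $y_n$ is 0. For $m\le n<N$, the last component of $nx_n-\gamma y_n$ is $nc_n-\gamma\sigma_n>0$. Thus, for each $1\le n<N$, some component of $nx_n-\gamma y_n$ is positive.

These finitely many strict inequalities remain true when $J$ is replaced by

$$\frac{\lambda}{\rho(J+\theta ee^{\mathsf T})}\,(J+\theta ee^{\mathsf T})\tag{3.10}$$

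with $\theta>0$ small, since this matrix tends to $J$ as $\theta\to0$. It has positive elements and spectral radius $\lambda$. For it we have $p\ge N$, and hence $p=N$ by (i). ∎

**Corollary.** *Let $B\ge O$ have arbitrary spectral radius. The summation method stops if and only if a certificate for $u_0$ exists. It stops for all $T$ satisfying* (1.2) *and all $u_0$ if and only if $\rho(B)<1$.*

**Proof.** If the method stops, Theorem 1 supplies a certificate. Conversely, let (2.2) converge. Then $B^n$ tends to zero on the invariant subspace spanned by the $x_k$. It therefore does so geometrically, and $nx_n\to o$. In a component where $v^*$ is positive, (2.4) holds for all large $n$ because $y_n\to v^*$. In the other components all $x_n$ vanish.

For the second assertion, note that $\delta_1=e$ can occur, and that $\sum B^ke$ converges only if $\rho(B)<1$. ∎

We next ask whether another method of the same kind can be much faster. Consider the linear system with $M=B$, $s=e$ and $u_0=o$, for which $\delta_{k+1}=B^ke$. After $n$ steps, the summation method, procedure (1.5) with $w_0=o$, and procedure (1.8) all offer a vector of the form

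$$v=\sum_{k=0}^{n-1}\alpha_kB^k\delta_1,\qquad\alpha_k\ge0.\tag{3.11}$$

So does every method which combines the vectors $B^k\delta_j$ and $B^ke$ with non-negative coefficients. Here $n$ counts the successive multiplications by $B$ that lead from $e$ to $Bv$. The coefficients may depend on the system in any manner.

**Theorem 4.** *Let $0<\lambda<1$.*

(i) *There is a matrix $B$ with positive elements and $\rho(B)=\lambda$ such that, for the system just described, no vector* (3.11) *with $n<(m-1)/(1-\lambda)$ is a certificate for any $u_p$.*

(ii) *Let $B\ge O$ satisfy $\rho(B)\le\lambda$, and let $\delta_1\ge o$ be arbitrary. The vectors $v_n$ of* (1.8) *with $1+\varepsilon=\lambda^{-1}$ and $\eta=0$ have the form* (3.11), *and they are certificates for $u_0$ whenever $n+1\ge m/(1-\lambda)$.*

**Remark.** The best worst-case number of steps in this class thus lies between $(m-1)/(1-\lambda)$ and $m/(1-\lambda)$. In contrast to the summation method, the procedure in (ii) requires that $\lambda$ be known, and no estimate like (2.5) is asserted for it.

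**Proof** of the theorem. (i) For $B=\lambda I+\kappa Q$, the last component of $B^ke$ is

$$f_k(\kappa)=\sum_{l=0}^{m-1}\binom kl\lambda^{k-l}\kappa^l .$$

Let $k+1<(m-1)/(1-\lambda)$. If $k<m-1$, the polynomial $f_{k+1}$ has higher degree than $f_k$. If $k\ge m-1$, both have degree $m-1$, and the quotient of their leading coefficients is $\lambda(k+1)/(k+2-m)>1$.

Hence, for $\kappa$ large enough, $f_{k+1}(\kappa)>f_k(\kappa)$ for all these $k$. The inequalities persist when $B$ is made positive as in (3.10).

For $n<(m-1)/(1-\lambda)$, every vector $v\ne o$ of the form (3.11) therefore satisfies $(Bv)^m>v^m$, which contradicts (1.3). The vector $v=o$ is not a certificate either, because $\delta_{p+1}\neq o$.

(ii) We have $v_n=\lambda^{-1}A_{n-1}\delta_1$ and $Bv_n+\delta_1=A_n\delta_1$. The assumption on $n$ says that $n+1-m\ge\lambda(n+1)$. By (3.5), $A_n\le\lambda^{-1}A_{n-1}$, and so $Bv_n+\delta_1\le v_n$. ∎

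For many matrices $p$ is far below its largest possible value. Up to a logarithmic factor, it is at most the number of terms which the series (2.2) needs to reach half of its sum in every component.

**Theorem 5.** *Let $B\ge O$ and $\rho(B)<1$. If $h\ge1$ is an index with $y_h\ge\frac12v^*$, then*

$$p\le2h\log_2(2h/\gamma).$$

*In particular, $p\le4\tau\log_2(4\tau/\gamma)$, where $\tau=\operatorname{tr}\big((I-B)^{-1}\big)$.*

**Proof.** From $B^hv^*=v^*-y_h\le\frac12v^*$ we get $B^{kh}v^*\le2^{-k}v^*$. Consequently

$$x_{kh}\le2^{-k}v^*,\qquad y_{kh}\ge(1-2^{-k})v^* .$$

Thus (2.4) holds for $n=kh$ if $(2^k-1)/k\ge h/\gamma$. The left side is the arithmetic mean of $1,2,4,\dots,2^{k-1}$, so it is at least their geometric mean $2^{(k-1)/2}$. Hence $k=1+\lceil2\log_2(h/\gamma)\rceil$ suffices, which gives the first bound.

Summing (3.1) over $n$ and applying the result to $\delta_1$ gives $\sum_k(k+1)x_k\le\tau v^*$. Therefore $(h+1)(v^*-y_h)\le\tau v^*$ for every $h$, and we may take $h=\lfloor2\tau\rfloor$. ∎

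**4. Theoretical Investigation of Schröder's Method.** We return to procedure (1.5). After a simultaneous permutation of rows and columns, $B$ is block triangular, and each diagonal block is either irreducible or the $1\times1$ null matrix.

We use two facts of the Perron–Frobenius theory about an irreducible block $C\neq O$. If $C$ is noncyclic, then $\rho(C)$ is its only eigenvalue of largest modulus, and $\rho(C)^{-n}C^n$ tends to a matrix with positive elements. If $C$ is cyclic with period $d\ge2$, then $(C^n)_{jj}$ is positive for infinitely many $n$, all of them multiples of $d$. Null blocks are not counted as cyclic.

**Theorem 6.** *For a matrix $B\ge O$ the following statements are equivalent.*

(a) *For every $T$ satisfying* (1.2), *every $u_0$ and every $w_0\ge o$, there is an index $p$ with $w_p\ge w_{p+1}$.*

(b) *$\rho(B)<1$, and no diagonal block of $B$ is cyclic.*

(c) *$B^{K+1}\le\mu B^K$ for some integer $K\ge0$ and some $0<\mu<1$.*

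*If* (c) *holds, then for all $T$, $u_0$ and $w_0$ as in* (a),

$$w_n\ge w_{n+1}\quad\text{whenever}\quad n+1\ge\frac{K+1}{1-\mu}.\tag{4.1}$$

*If the statements are false, the procedure fails for one of the linear systems $Tu=Bu+e_j$ with $u_0=w_0=o$.*

**Proof.** *(c) implies (4.1) and hence (a).* The condition in (4.1) says that $n-K\ge\mu(n+1)$; in particular $n>K$. By (2.1), the vectors $B^{n+1-j}\delta_j$ $(j=1,\dots,n+1)$ are non-increasing in $j$. Their mean is therefore at most the mean of the first $n-K$ of them. Using (c), we get

$$\sum_{j=1}^{n+1}B^{n+1-j}\delta_j\le\frac{n+1}{n-K}\sum_{j=1}^{n-K}B^{n+1-j}\delta_j\le\frac{\mu(n+1)}{n-K}\sum_{j=1}^{n-K}B^{n-j}\delta_j\le\sum_{j=1}^{n}B^{n-j}\delta_j .$$

Also $B^{n+1}w_0\le B^nw_0$. Since $w_n=B^nw_0+\sum_{j=1}^nB^{n-j}\delta_j$, adding the two inequalities gives $w_{n+1}\le w_n$.

*(a) implies (c).* We use only the $m$ systems named at the end of the theorem. For the $j$-th of them, $w_n=nB^{n-1}e_j$ for $n\ge1$. If the procedure succeeds at the index $p_j$, then $p_j\ge1$ and

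$$B^{p_j}e_j\le\frac{p_j}{p_j+1}B^{p_j-1}e_j .$$

Let $K+1=\max_jp_j$, and multiply by $B^{K+1-p_j}$. This gives (c), column by column, with $\mu=(K+1)/(K+2)$.

*(c) implies (b).* From $B^{K+n}\le\mu^nB^K$ we obtain $\rho(B)\le\mu$. Moreover, if $n>K$ and $(B^n)_{jj}>0$, then $(B^{n-1})_{jj}>0$. Hence $j$ cannot belong to a cyclic block.

*(b) implies (c).* We need the asymptotic behavior of the single elements of $B^n$. Results of this kind are classical (compare Friedland and Schneider [3]); we include the short argument.

Write $B=D+F$, where $D$ consists of the diagonal blocks, and let $W(\zeta)=(I-\zeta D)^{-1}$. Since $F$ is strictly block triangular, we have for small $|\zeta|$

$$\sum_{n=0}^\infty\zeta^nB^n=\sum_{l=0}^{m-1}\big(\zeta W(\zeta)F\big)^lW(\zeta).$$

Thus $g(\zeta)=\sum_n(B^n)_{ij}\zeta^n$ is a finite, possibly empty, sum of products. Each product consists of a monomial with positive coefficient and of nonzero elements of $W$.

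Such an element of $W$ is the constant 1 if it belongs to a null block. If it belongs to a noncyclic block $C$, it is a rational function with non-negative Taylor coefficients and radius of convergence $1/\rho(C)$. Its only pole on the circle of convergence is the point $1/\rho(C)$.

If only constant elements of $W$ occur, $g$ is a polynomial, and $(B^n)_{ij}=0$ for large $n$. Otherwise, since all coefficients are non-negative, the radius of convergence $R$ of $g$ is the smallest of the radii which occur. Then $R\ge1/\rho(B)$, and $R$ is the only pole of $g$ on $|\zeta|=R$. Expansion in partial fractions gives $(B^n)_{ij}\sim\alpha n^lR^{-n}$ with $\alpha>0$ and an integer $l\ge0$. Hence

$$(B^{n+1})_{ij}/(B^n)_{ij}\to1/R\le\rho(B).$$

Choose $\mu$ with $\rho(B)<\mu<1$. In both cases $(B^{n+1})_{ij}\le\mu(B^n)_{ij}$ for all large $n$. There are finitely many pairs $(i,j)$, so (c) follows. ∎

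**Remark.** Schröder's theorem is the implication from (b) to (a) for linear $T$ and irreducible $B$. For the damped iteration $u_{n+1}=\frac12(u_n+Tu_n)$, the majorant $\frac12(I+B)$ satisfies (b) whenever $\rho(B)<1$. This shift is the usual device for removing periodicity; it is used, for example, in [12].

**5. Applications to Examples.** The values of the vectors below are exact.

**Example 1.** Let $0<\theta<\frac12$ and

$$M=B=\frac12\begin{pmatrix}\theta&1-\theta\\1-\theta&\theta\end{pmatrix},\qquad s=e_1,\qquad u_0=w_0=o .$$

This matrix is positive and $\rho(B)=\frac12$, so the theorem of [11] applies. Put $\beta=1-2\theta$. One component of $B^ne_1$ equals $2^{-n-1}(1+\beta^n)$, and the same component of $B^{n-1}e_1$ equals $2^{-n}(1-\beta^{n-1})$. Since $w_n=nB^{n-1}e_1$, the inequality $w_n\ge w_{n+1}$ requires

$$\tfrac12\le1-\beta^{n-1}\le2\theta(n-1).$$

Procedure (1.5) thus needs more than $1/(4\theta)$ steps. The summation method with $\gamma=\frac12$ needs at most $N(2,\frac12,\frac12)=5$ steps for every $\theta$.

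Purely additive inflation, that is, (1.8) with $\varepsilon=0$ and $\eta>0$, has no uniform bound either. Its vector $v_n$ is a certificate for $u_0$ exactly when $B^n(\delta_1+\eta e)\le\eta e$. For $m=2$, $B=\frac12I+\kappa Q$ and $\delta_1\ne o$, this requires $n\ge1$ and $n\kappa\le2^{n-1}$, so that $n\to\infty$ as $\kappa\to\infty$. The bound of five steps for the summation method holds here as well.

**Example 2.** The method of simultaneous displacements for the equations

$$2u^1-u^2=2,\qquad-u^1+2u^2-u^3=0,\qquad-u^2+2u^3=0$$

has a 2-cyclic matrix $M=B$. Starting with $u_0=o$, we find $x_0=e_1$ and

$$x_{2k-1}=2^{-k}(0,1,0),\qquad x_{2k}=2^{-k-1}(1,0,1)\qquad(k\ge1).$$

Procedure (1.5) with $w_0=o$ gives $w_n=nx_{n-1}$ and never succeeds. For $\gamma=\frac12$ the summation method stops at $p=7$ with

$$y_7=\tfrac1{16}(23,14,7),\qquad t_7=\tfrac1{16}(45,44,29),\qquad v=\tfrac1{56}(103,71,39).$$

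The true error of $u_0$ is $v^*=\frac1{56}(84,56,28)$.

**Example 3.** Consider simultaneous displacements for the five-point Laplace equations, with given boundary values, on a square with $m=l^2$ interior points. For $l\ge2$ the matrix $M=B$ is again 2-cyclic. The eigenvalues of $I-B$ are

$$\sin^2\frac{a\pi}{2(l+1)}+\sin^2\frac{b\pi}{2(l+1)}\ge\frac{a^2+b^2}{(l+1)^2}\qquad(1\le a,b\le l).$$

Hence $\tau=O(m\log m)$. For fixed $\gamma$, Theorem 5 gives $p=O(m\log^2m)$ for all boundary values and starting vectors. The iteration itself needs on the order of $m$ steps to halve its slowest error component.

*Remarks on Practical Use.* The method may be started at any iterate $u_q$, with $\delta_{q+1}$ in place of $\delta_1$. The bound $N$ is not affected, and (2.5) then compares $v$ with the smallest certificate for $u_q$. If only an error bound for $u_q$ is wanted, $(1-\gamma)^{-1}y_p$ will serve and the vectors $t_n$ need not be formed.

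If $M=B$, $s\ge o$ and $u_0=o$, as in value iteration for Markov chains, no additional multiplications by $B$ are needed. Here $y_n=u_n$, and Theorem 1 says that, for $n\ge1$,

$$n(u_{n+1}-u_n)\le\gamma u_n\quad\text{implies}\quad u_n\le u^*\le(1-\gamma)^{-1}u_n .$$

A small relative change of the iterates is known to give no error guarantee by itself [4]. It does give one after multiplication by the number of steps.

Round-off in the vectors $x_n$ can be handled by rounding upward. Suppose that the computed vectors satisfy $x_0\ge\delta_1$ and $x_{n+1}\ge Bx_n$, and let $y_n$ and $t_n$ be their exact sums. Then (2.3) holds with $\ge$ in place of equality. Hence (2.4) still implies that $z$ and $v$ are certificates and that $|u^*-u_0|\le(1-\gamma)^{-1}y_p$. One should use a lower bound for $y_p$ in the test and an upper bound in this last estimate.
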